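# When Are Profile Hidden Markov Models Without Deletion States Identifiable? A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A profile Hidden Markov Model (HMM) describes a family of molecular sequences by a probability distribution on strings. Pattabiraman and Warnow (ACM-BCB 2018) asked whether this distribution determines the parameters, assuming that all transition probabilities are positive and that the insertion states share a known emission distribution. Their main theorem says that the model without deletion states is identifiable exactly when every match state has an emission distribution different from that of the insertion states. We give a short, self-contained proof of this theorem for every finite alphabet and every insertion distribution. One identity, which expresses the probability of each hidden path as a linear combination of string probabilities, replaces the original induction over linear systems. The converse holds because the sum of two insertion lengths does not depend on their order. The same observation shows that the standard model with deletion states is not identifiable for any positive number of match states.

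## CCS CONCEPTS

• **Mathematics of computing → Probability and statistics**

## KEYWORDS

Profile HMMs, identifiability, hidden paths, insertion lengths

## 1 INTRODUCTION

Profile Hidden Markov Models (HMMs) were developed by Haussler, Krogh and their colleagues [5, 7] to represent protein families, and they have become a routine tool for aligning and classifying sequences [3, 4]. A profile HMM generates a string along a random path through match, insertion and deletion states. Match states supply the conserved positions, insertion states add letters between them, and deletion states skip positions. Only the string is observed.

Such a model is *identifiable* when different parameter values always give different distributions on strings. For general HMMs this property has been studied through tensor decompositions [1, 11] and as a decision problem [13]. For profile HMMs it was taken up by Pattabiraman and Warnow [9, 10], who assume positive transition probabilities and a known emission distribution common to all insertion states. We keep these assumptions throughout. Their main result [9, Theorem 2.1] is that the model without deletion states is identifiable if and only if no match state emits according to the insertion distribution. They also give two standard profile HMMs, each with one match state, that have the same distribution [9, Theorem 2.2].

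The proof of the main result in [9] recovers the transition probabilities from left to right. Each step derives a $2\times2$ linear system from prefix probabilities, with a remainder term that accounts for the other paths. When the system is singular, a further equation is derived. The calculation is written out for the uniform insertion distribution on four letters. We know of no other proof. (Our comparisons refer to the conference paper [9]; we have not seen the full text of the journal version [10].)

In this paper we prove the theorem with no induction, linear systems or singular cases. To each match state we attach a function of one letter that has mean one at that state and mean zero at the insertion states. A product of these functions then has mean one on a chosen path and mean zero on every other path of the same length. Its expectation is therefore the probability of the chosen path.

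Two ingredients come from [9]: reading the number of match states and their emissions from the shortest strings, and locating the ambiguity for the converse around a single match state. The remaining tools also have precedents. The link between identifiability of mixtures and linear independence is due to Yakowitz and Spragins [12], and products of centered functions are familiar from Hoeffding's decomposition [6]. Inserted letters also cancel in expectation in the single-position statistics used for trace reconstruction [2, 8]. Our contribution is the observation that a product with one factor for each match state isolates a single path.

The proof of the main theorem is in Section 2.2 and relies on no outside result. After it we give three short supplements. We determine which individual HMMs without deletion states can be recovered, extend non-identifiability with deletion states to every positive number of match states, and give a consistent estimator for the identifiable case without deletion states.

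## 2 RESULTS

### 2.1 Preliminaries and notation

Fix a finite alphabet $\Sigma$ and a probability distribution $q$ on $\Sigma$. A *standard profile HMM* with $n\ge1$ match states has a begin state $M_0$, match states $M_1,\dots,M_n$, an end state $M_{n+1}$, insertion states $I_0,\dots,I_n$, and deletion states $D_1,\dots,D_n$. For $0\le j\le n$, there is an edge from each of $M_j,I_j,D_j$ to each of $I_j,M_{j+1},D_{j+1}$, whenever both states exist. Every edge has positive transition probability.

The match state $M_i$ emits a letter with distribution $z^i$, each visit to an insertion state emits a letter with distribution $q$, and all other states are silent. Given the path, the letters are independent. We write $S$ for the emitted string, $|S|$ for its length, $S_t$ for its $t$-th letter, and $p(s)=\mathbb P[S=s]$.

A *deletion-free* profile HMM is defined in the same way with the deletion states omitted. For $1\le i\le n+1$, let $x_i$ and $y_i$ be the probabilities of moving to $M_i$ from $M_{i-1}$ and from $I_{i-1}$, respectively. These numbers lie in $(0,1)$ and specify all the transitions. Let $L_i$ be the number of letters emitted by $I_{i-1}$. By the Markov property, $L_1,\dots,L_{n+1}$ are independent, with

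$$
\mathbb P[L_i=0]=x_i,\qquad \mathbb P[L_i=k]=(1-x_i)(1-y_i)^{k-1}y_i\quad(k\ge1). \tag{1}
$$

The letter emitted by $M_i$ is at position $T_i=i+L_1+\dots+L_i$. Thus the path can be specified either by $(L_1,\dots,L_{n+1})$ or by $(|S|,T_1,\dots,T_n)$.

We call a deletion-free profile HMM *recoverable* if no other deletion-free profile HMM, with any number of match states and any match emissions, has the same distribution $p$. The *deletion-free model with emissions* $z^1,\dots,z^n$ is the family obtained by letting the transition probabilities vary. It is *identifiable* if all its members are recoverable.

One could instead ask only that members of the family have pairwise different distributions. The proof below covers both conventions, because it establishes the stronger property in one direction and refutes the weaker one in the other.

### 2.2 Models without deletion states

**Theorem 2.1** (Pattabiraman and Warnow [9]). *The deletion-free model with emissions $z^1,\dots,z^n$ is identifiable if and only if $z^i\ne q$ for every $i$.*

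**Proof.** $\Leftarrow$: The shortest strings of positive probability have length $n$, and they all come from the path with no insertions. So $p$ determines $n$, and it determines $z^i(a)=\mathbb P[\,S_i=a \mid |S|=n\,]$.

For each $i$, choose a letter $a_i$ with $z^i(a_i)\neq q(a_i)$, and define

$$
f_i(a)=\frac{\mathbf 1[a=a_i]-q(a_i)}{z^i(a_i)-q(a_i)}\qquad(a\in\Sigma).
$$

Then $f_i$ has mean $0$ under $q$ and mean $1$ under $z^i$. We claim that, for all integers $1\le t_1<\dots<t_n\le m$,

$$
\sum_{s\in\Sigma^m}p(s)\prod_{i=1}^n f_i(s_{t_i})
=\mathbb P\big[\,|S|=m,\ T_1=t_1,\dots,T_n=t_n\,\big]. \tag{2}
$$

Condition on a path that emits $m$ letters. The letters are then independent, so the mean of $\prod_i f_i(S_{t_i})$ is the product of the means of its factors. If some position $t_i$ holds an inserted letter, this product is $0$. Otherwise $t_1<\dots<t_n$ are the $n$ match positions, so $t_i=T_i$ for every $i$ and the product is $1$. Weighting each path by its probability and summing gives (2).

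By (2), $p$ determines the probability of every path, and hence the distribution of every $L_i$. It therefore determines $x_i=\mathbb P[L_i=0]$ and $y_i=\mathbb P[L_i=1\mid L_i\ge1]$ for $1\le i\le n+1$.

$\Rightarrow$: Suppose $z^i=q$. The states $I_{i-1},M_i,I_i$ together emit a block of $L_i+1+L_{i+1}$ independent letters with distribution $q$, and this block is independent of what is emitted before and after it. Exchanging $(x_i,y_i)$ with $(x_{i+1},y_{i+1})$ exchanges the distributions of the independent variables $L_i$ and $L_{i+1}$. This preserves the distribution of their sum, and so preserves $p$. Whenever the two pairs differ, we obtain two different members of the model with the same distribution. $\square$

**Remark.** Recovery does not require knowing $q$ in advance. The expected number of occurrences of a letter $a$ is $\sum_i z^i(a)$ given $|S|=n$, and $q(a)+\sum_i z^i(a)$ given $|S|=n+1$.

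As in [9], non-identifiability means that some two parameter values have the same distribution. It is natural to ask whether *every* HMM with some $z^i=q$ fails to be recoverable. The answer is no. The next result, which is not needed for Theorem 2.1, lists the exceptions.

**Proposition 2.2.** *A deletion-free profile HMM is recoverable if and only if $(x_i,y_i)=(x_{i+1},y_{i+1})$ for every $i$ with $z^i=q$.*

**Proof.** The exchange above shows that the condition is necessary. Suppose it holds, and consider a second deletion-free HMM with the same distribution and with transition probabilities $x'_j,y'_j$. The shortest strings show that it has the same $n$ and the same emissions.

Let $K=\{i:z^i\neq q\}$. Exactly $|K|$ letters of $S$ are emitted with a distribution other than $q$. The argument for (2), with the product taken over $i\in K$, therefore shows that $p$ determines the joint distribution of $|S|$ and $(T_i)_{i\in K}$.

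Put $T_0=0$ and $T_{n+1}=|S|+1$. Let $b<c$ be consecutive elements of $K\cup\{0,n+1\}$, and let $r=c-b$. Then $L_{b+1}+\dots+L_c=T_c-T_b-r$ has the same distribution in both HMMs. By hypothesis, the pairs $(x_j,y_j)$ with $b<j\le c$ have a common value $(x,y)$. Summing the geometric series in (1) gives $\mathbb E[(1+w)^{-L_j}]=(x_jw+y_j)/(w+y_j)$ for $w>0$. Hence, as rational functions of $w$,

$$
\left(\frac{xw+y}{w+y}\right)^{r}=\prod_{j=b+1}^{c}\frac{x'_jw+y'_j}{w+y'_j}.
$$

The left side has a pole of order $r$ at $-y$, since $y-xy\ne0$. Each of the $r$ factors on the right has at most a simple pole there, so every $y'_j$ equals $y$. The numerators are then equal, and comparing their roots gives $x'_j=x$ for $b<j\le c$. These intervals cover $1,\dots,n+1$, so the two HMMs coincide. $\square$

### 2.3 The standard profile HMM

A deletion state also lets two runs of inserted letters merge, so a similar exchange applies. The case $n=1$ of the next theorem gives [9, Theorem 2.2], which was proved there by computing string probabilities for a numerical example.

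**Theorem 2.3.** *For every $n\ge1$ and all emissions $z^1,\dots,z^n$, there are two standard profile HMMs with these emissions that have different transition probabilities and the same distribution on strings.*

**Proof.** For $u,v\in(0,1)$, define an HMM $H(u,v)$ as follows. Its first transitions are:

| | to $I_0$ | to $M_1$ | to $D_1$ |
|---|---|---|---|
| from $M_0$ | $(1+2u)/4$ | $1/4$ | $(1-u)/2$ |
| from $I_0$ | $1/2$ | $1/(2+4u)$ | $u/(1+2u)$ |

Let $R=\{M_2,D_2\}$ if $n\ge2$, and $R=\{M_2\}$ if $n=1$. The states $D_1$ and $I_1$ move to $I_1$ with probabilities $v$ and $1/2$, respectively, and each divides its remaining probability equally among the states of $R$. All other transition probabilities are fixed positive numbers that do not depend on $u$ or $v$.

Write $\mu_u(0)=1-u$ and $\mu_u(k)=u\,2^{-k}$ for $k\ge1$. The probability of entering $M_1$ after exactly $k$ insertions is $\frac12\mu_{1/2}(k)$. So the paths through $M_1$ have probabilities that do not depend on $(u,v)$.

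Every other path emits some number $k$ of letters at $I_0$, passes through $D_1$, emits some number $\ell$ of letters at $I_1$, and enters a state of $R$. For a given state of $R$, this initial segment has probability

$$
\frac{\mu_u(k)\,\mu_v(\ell)}{2|R|},
$$

and it emits $k+\ell$ independent letters with distribution $q$. Exchanging $u$ with $v$ and $k$ with $\ell$ changes neither this probability, nor the distribution of the letters, nor the continuation from $R$. Hence $H(u,v)$ and $H(v,u)$ have the same distribution on strings, and they are different when $u\ne v$. $\square$

### 2.4 Estimation from finite data

Identity (2) is explicit, so it can also be applied to observed frequencies.

**Corollary 2.4.** *Consider a deletion-free profile HMM with $z^i\ne q$ for all $i$. Its parameters are determined by the probabilities of strings of length at most $n+2$, and they can be estimated consistently from independent samples.*

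**Proof.** Let $\pi_0$ be the probability of the path with no insertions. Let $\pi_{i,k}$ be the probability of the path with $L_i=k$ and no other insertions. For $k\le 2$, these numbers are given by (2) with $m\le n+2$. By (1),

$$
y_i=1-\frac{\pi_{i,2}}{\pi_{i,1}},\qquad x_i=\frac{y_i\,\pi_0}{y_i\,\pi_0+\pi_{i,1}}. \tag{3}
$$

Since $n$ and the $z^i$ are read from the shortest strings, this proves the first assertion.

Given a sample, estimate $n$ by the shortest observed length, and $z^i$ by the frequencies $\hat z^i$ at position $i$ among strings of that length. Choose $a_i$ to maximize $|\hat z^i(a)-q(a)|$. Then evaluate (2) and (3) with $\hat z^i$ and the empirical string frequencies, returning an arbitrary answer if a denominator vanishes.

Almost surely, the estimate of $n$ is eventually correct and all the frequencies converge. So eventually $z^i(a_i)\ne q(a_i)$ for every $i$. For each of the finitely many such choices of letters, the estimates are continuous functions of finitely many frequencies near their true values, and they are exact at those values. The estimates therefore converge almost surely. $\square$

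This is a statement about consistency only. Strings of length at most $n+2$ can be exponentially rare in $n$, so the estimator may need very large samples.

## 3 CONCLUSION

We have given a direct proof of the Pattabiraman–Warnow characterization of identifiable profile HMMs without deletion states. When every match emission differs from the insertion distribution, identity (2) gives the probability of every hidden path, and the transition probabilities can be read off. When some match emission equals the insertion distribution, two insertion lengths are visible only through their sum, and their parameters can be exchanged. A silent deletion state permits a similar exchange for suitably chosen transition probabilities.

We have not addressed which individual parameters remain identifiable when deletion states are present. Partial results for one match state appear in [9, Theorem 2.3].
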